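# Robust Maximum Likelihood in the Heavy-Tailed Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimators of location and scatter in dimension $p\ge2$ that minimize a weighted sum of ordered negative log densities. For densities with tails of order $|x|^{-(\nu+p)}$ we determine the joint breakdown point for all nonnegative weights, apart from boundary cases. Trimmed likelihood has asymptotic breakdown point at most $\nu/(2\nu+p-1)$, whatever the trimming. For the Student model, and weights whose total variation on the extreme ranks is $O(1/n)$, we also find the exact rate of convergence. Among such estimators that resist $m<(n-p)/2$ outliers, the best order of the location error is $\min\{n^{-1/3},(n-2m-p)^{-1/2}\}$. Hence none of them combines asymptotic breakdown point $1/2$ with $n^{1/2}$-consistency.

## 1 Introduction

A general way of protecting maximum likelihood against outliers is to order the negative log densities of the observations and to minimize the $k$-th smallest, or the sum of the $k$ smallest. These are the estimators LME($k$) and LTE($k$), which go back to Neykov and Neytchev (1990). Vandev (1993) obtained the lower bound $(n-k)/n$ for their breakdown points, when the functions being ordered are positive and $d$-full and $(n+d)/2<k<n-d$. Other weightings of the ordered values were studied by Hadi and Luceño (1997), Vandev and Neykov (1998) and Müller and Neykov (2003). Roelant et al. (2009) used rank weights with the covariance determinant.

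Vandev and Neykov (1993) proved that the Gaussian model is $(p+1)$-full. They identified LME($k$) with the minimum volume ellipsoid (MVE) and LTE($k$) with the minimum covariance determinant estimator (MCD). Both reach the asymptotic breakdown point $1/2$ (see Rousseeuw and Leroy, 1987). The first converges at the rate $n^{1/3}$ (Davies, 1992) and the second at the rate $n^{1/2}$ (Butler et al., 1993). To secure positivity, Vandev and Neykov bound the eigenvalues of the scatter matrix from below. The MCD does not need this restriction, which would destroy affine equivariance.

In this paper we show how far these results extend to models with polynomial tails. Such models are still $(p+1)$-full, and LME($k$) keeps its breakdown point. The unrestricted LTE($k$), however, stays away from $1/2$ for every $k$. To approach $1/2$, a weighted estimator has to put at least $(p-1)/(\nu+p)$ of its weight near the median. In the Student model, under a condition on the extreme weights only, we find exactly what this costs in rate of convergence. Section 3 contains the two basic theorems, and Section 4 draws these conclusions from them.

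The closest earlier results concern the untrimmed Student likelihood and related M-estimators. Conditions (A) and (C) below extend the existence conditions of Kent and Tyler (1991). Breakdown of these estimators by distant and by coplanar outliers is treated by Dümbgen and Tyler (2005) and Tyler (2014). Our upper bound on the error follows the scheme of Kim and Pollard (1990), and the lower bound uses a change of measure in the manner of Le Cam. Rates between $n^{1/3}$ and $n^{1/2}$ are familiar from smoothed criteria (Horowitz, 1992). Here the central weights need no smoothness at all.

## 2 Definitions and notations

Throughout, $p\ge2$, $n>p$, $\nu>0$ and $a=\nu+p$. Let $f$ be a positive continuous density on $\mathbb R^p$ such that

$$\ln f(x)+a\ln(1+|x|)\quad\text{is bounded.}\tag{1}$$

The main example is the Student density, proportional to $(1+|x|^2/\nu)^{-a/2}$. For $\mu\in\mathbb R^p$ and positive definite $\Sigma$ put

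$$\ell(x;\mu,\Sigma)=-\ln f(\Sigma^{-1/2}(x-\mu))+\tfrac12\ln\det\Sigma .$$

Let $\ell_{(1)}\le\dots\le\ell_{(n)}$ be the ordered values of $\ell$ at the observations $x_1,\dots,x_n$.

**Definition 1.** Given weights $w_i\ge0$ with sum 1, the estimator WLE($w$) is any minimizer over all $(\mu,\Sigma)$ of

$$L(\mu,\Sigma)=\sum_{i=1}^n w_i\,\ell_{(i)}(\mu,\Sigma).$$

The choice $w_k=1$ gives LME($k$), and $w_1=\dots=w_k=1/k$ gives LTE($k$). We write $w[i,j]=w_i+\dots+w_j$, with $w[i,j]=0$ for $i>j$.

**Definition 2.** The estimator *resists $m$ outliers* at a sample if there is a compact set of pairs $(\mu,\Sigma)$, with $\Sigma$ positive definite, such that after any replacement of $m$ observations minimizers exist and all lie in this set. If $m^*$ is the least $m$ that is not resisted, the *breakdown point* is $m^*/n$.

A sample is in general position if any $p+1$ of its points are affinely independent. A set of functions is $d$-full if the maximum of any $d$ of them has compact sublevel sets.

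In asymptotic statements the weights depend on $n$. For $0<\gamma<1/2$ write $w=w^c+w^e$, where $w^c$ keeps the weights of the *central* ranks $\gamma n<i\le(1-\gamma)n$ and $w^e$ those of the remaining, *extreme* ranks.

**Definition 3.** The weights are *regular* if, for some fixed $\gamma$ and $K$ and all large $n$,

$$\sum_{i=1}^n|w^e_i-w^e_{i+1}|\le K/n,\qquad w^e_{n+1}=0 .$$

This implies $w_i^e\le K/n$. After decreasing $\gamma$ and enlarging $K$, we may therefore assume that $w^c$ has total weight at least $1/2$. Examples are maximum likelihood, LME($k$) and LTE($k$) with $k/n\to\alpha\in(0,1)$, and their mixtures.

The concentration of the weights is measured by

$$\kappa(\eta)=\sum_{|i-j|\le n\eta}w_iw_j,\qquad \delta_n=\sup\{\eta>0:\ n\eta^3\le\kappa(\eta)\}.$$

Cut the line into half-open intervals of length $n\eta$, carrying weights $W_r$. Then $\sum W_r^2\le\kappa(\eta)$, and the Cauchy–Schwarz inequality gives $\kappa(\lambda\eta)\le(2\lceil\lambda\rceil+1)\sum W_r^2$. Since $\kappa$ is nondecreasing and $\kappa(1)=1$, we obtain

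$$\kappa(\lambda\eta)\le5\lambda\kappa(\eta)\quad(\lambda\ge1),\qquad \kappa(\eta)\ge\eta/5\quad(\eta\le1),\tag{2}$$

$$n\delta_n^3=\kappa(\delta_n),\qquad (5n)^{-1/2}\le\delta_n\le n^{-1/3}.\tag{3}$$

## 3 Basic Results

### 3.1 The breakdown point

**THEOREM 1.** Let $f$ satisfy (1), let the sample be in general position and let $0\le m\le n-p$. Consider the inequalities

- (A) $\ w[m+2,n]>p/a$;
- (B) $\ w[n-m+1,n]<1/a$;
- (C) $\ w[l+j+2,\ l+n-m]>(p-j)/a$, for $0\le l\le m$ and $1\le j\le p-1$.

If all of them hold, WLE($w$) resists $m$ outliers. If one of them is strictly reversed, it does not.

The three conditions exclude, in turn, collapse onto a point, explosion along a line and collapse onto a flat of dimension $j$.

The proof rests on a lemma about the linear map $T$ of $\mathbb R^{p+1}$ defined by $T(1,x)=(1,\Sigma^{-1/2}(x-\mu))$. Let $e^{b_0}\le\dots\le e^{b_p}$ be its singular values, and put

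$$\beta=\max(b_1,0),\qquad h(x)=\ln|T(1,x)|\ge0,\qquad h_0(x)=\ln|(1,x)| .$$

**LEMMA 1.** (a) $b_0\le0\le b_p$ and $\sum b_i=-\frac12\ln\det\Sigma$.

(b) For a sample in general position there is a constant $C_0\ge0$, depending only on the sample, such that for $0\le j<p$ and $t<b_{j+1}$ at most $j+1$ observations satisfy $h(x_i)+C_0\le t$.

(c) If $t\ge\beta$ and $h(x)\le t$, then $h_0(x)\le t-\beta-b_0+\ln2$.

*Proof:* The first rows of $T$ and $T^{-1}$ are unit vectors, and $\det T=(\det\Sigma)^{-1/2}$. This gives (a).

Any $j+2$ of the vectors $(1,x_i)$ are linearly independent. By the minimax principle their span contains a unit vector $v$ with $|Tv|\ge e^{b_{j+1}}$. The coefficients of $v$ in these vectors are bounded in terms of the sample. Hence one of the $j+2$ points has $h(x_i)\ge b_{j+1}-C_0$, which proves (b).

If $\beta=0$, then (c) follows from $\|T^{-1}\|=e^{-b_0}$. Let $\beta=b_1$. For a unit vector $z$, the map $T^{-1}$ sends the orthonormal pair $(1,0),(0,z)$ to the pair $(1,\mu),(0,\Sigma^{1/2}z)$. The latter spans a parallelogram of area at least $|\Sigma^{1/2}z|$. Thus $\|\Sigma^{1/2}\|\le e^{-b_0-b_1}$, and also $|(1,\mu)|\le e^{-b_0}$. Therefore

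$$|(1,x)|\le|(1,\mu)|+\|\Sigma^{1/2}\|e^t\le2e^{t-\beta-b_0}.$$

**Q.E.D.**

*Proof (of the theorem):* By (1), $L$ differs from

$$L^*(\mu,\Sigma)=a\sum w_ih_{(i)}+\tfrac12\ln\det\Sigma$$

by a quantity bounded uniformly in the parameters and the data. For nonnegative numbers $z_i$ we shall use the identity

$$\sum w_iz_{(i)}=\int_0^\infty w[G(t)+1,n]\,dt,\qquad G(t)=\#\{i:z_i\le t\}.\tag{4}$$

Assume (A)–(C), and replace $m$ observations. Let $l(u)$ be the number of new points with $h_0\le u+\ln2$, and put $\tau(u)=w[l(u)+n-m+1,n]$. The retained points have bounded $h_0$, so (4) gives

$$L^*(0,I)\le C+a\int_0^\infty\tau(u)\,du\le C+a|b_0|\,w[n-m+1,n]+a\int_\beta^\infty\tau(t-\beta-b_0)\,dt .$$

Here and below $C$ does not depend on the replacement or on $(\mu,\Sigma)$.

Next apply (4) to the values of $h+C_0$ on the corrupted sample. For $t\ge\beta$ write $l=l(t-\beta-b_0)$. Lemma 1 gives

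$$G(t)\le\begin{cases}m+1,&0\le t<\beta,\\ l+j+1,&t\ge\beta,\ \ b_j\le t<b_{j+1},\ \ 1\le j\le p-1,\\ l+n-m,&t\ge b_p .\end{cases}$$

In addition,

$$\tfrac12\ln\det\Sigma\ge|b_0|-\int_0^{b_p}\#\{i:b_i>t\}\,dt,$$

and the integrand equals $p$ in the first of these ranges and $p-j$ in the second. When we subtract the bound for $L^*(0,I)$, the integrals over $t\ge b_p$ cancel. There remains

$$\begin{aligned}L^*(\mu,\Sigma)-L^*(0,I)+C\ \ge\ &|b_0|\,(1-a\,w[n-m+1,n])+\beta\,(a\,w[m+2,n]-p)\\&+\int_\beta^{b_p}\big(a\,w[l+j+2,l+n-m]-(p-j)\big)\,dt,\end{aligned}$$

where $j$ and $l$ depend on $t$. By (A)–(C) there is $c>0$ such that

$$L(\mu,\Sigma)-L(0,I)\ge c\,(b_p-b_0)-C .\tag{5}$$

Hence $T$ and $T^{-1}$ are uniformly bounded on the set $\{L\le L(0,I)\}$. This set lies in a fixed compact set, and by continuity the minimum is attained.

Conversely, suppose that $m$ outliers are resisted. On a compact set of parameters $h-h_0$ is bounded uniformly in $x$. Therefore

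$$L^*(\mu,\Sigma)-L^*(0,I)\ge-C\tag{6}$$

for all parameters and all corrupted samples. We let $t\to\infty$ in three examples.

1. Move $m$ points to a retained point $x_1$, and take $\mu=x_1$, $\Sigma=e^{-2t}I$. The left side of (6) is at most $(a\,w[m+2,n]-p)t+O(1)$.

2. Move $m$ points to $(e^t,0,\dots,0)$, and take $\mu=0$, $\Sigma=\operatorname{diag}(e^{2t},1,\dots,1)$. The left side is $(1-a\,w[n-m+1,n])t+O(1)$.

3. Take the flat through $j+1$ retained points $x_1,\dots,x_{j+1}$ and a unit vector $v$ parallel to it. Move $l$ points to $x_1$ and $m-l$ points to $x_1+e^tv$. Let $\mu=x_1$, and let $\Sigma$ have eigenvalue 1 along the flat and $e^{-2t}$ orthogonally to it. Then

$$L^*(\mu,\Sigma)\le(a\,w[l+j+2,n]-(p-j))t+O(1),\qquad L^*(0,I)=a\,w[l+n-m+1,n]\,t+O(1).$$

A strict reversal of (A), (B) or (C) thus contradicts (6). **Q.E.D.**

A violation of (6) survives small movements of the new points, so breakdown also occurs with corrupted samples in general position. Inequality (5), with $n=p+1$, $m=0$ and $w_n=1$, shows that the functions $\ell(x_i;\cdot)$ are $(p+1)$-full for every sample in general position.

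### 3.2 The rate of convergence

Now let $f$ be the Student density and let $x_1,\dots,x_n$ be independent observations from the model. By affine equivariance we take the true parameter to be $(0,I)$. Write $\Sigma=se^A$, where $s>0$ and $A$ is symmetric with trace zero. The location and shape form the parameter $\theta=(\mu,A)$, with $|\theta|^2=|\mu|^2+\operatorname{tr}A^2$.

**THEOREM 2.** In the Student model with regular weights, WLE($w$) exists with probability tending to one, and every measurable version satisfies $|\hat\theta|=O_P(\delta_n)$. Moreover, there is $c>0$, depending only on $p,\nu,\gamma,K$, such that

$$P(|\hat\mu|\ge c\,\delta_n)\ge c\quad\text{for all large }n .$$

Three lemmas precede the proof. We write $\delta=\delta_n$, take $n$ large, and denote the $L^q(P)$ norm by $\|\cdot\|_q$. Let $d_\theta(x)=(x-\mu)'e^{-A}(x-\mu)$, and let $F_\theta$ and $Q_\theta$ be its distribution and quantile functions. For each $\theta$ the variables $U_j(\theta)=F_\theta(d_\theta(x_j))$ are independent and uniform on $(0,1)$. Up to a constant,

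$$L(\theta,s)=\sum w_i\,\varphi_s\big(Q_\theta(U_{(i)}(\theta))\big)+\frac p2\ln s,\qquad\varphi_s(r)=\frac a2\ln\Big(1+\frac r{\nu s}\Big).\tag{7}$$

In the lemmas $\theta$ and $\vartheta$ range over a closed ball $\Theta$ about 0, and $s$ over a compact interval $S\subset(0,\infty)$. The positive constants $c,C$ may depend on these sets and on $p,\nu,\gamma,K,q$. Put $J=[\gamma/2,1-\gamma/2]$.

**LEMMA 2.** (a) Both $\ln(1+d_\theta(x))$ and $F_\theta(d_\theta(x))$ are Lipschitz in $\theta$, uniformly in $x$.

(b) $Q_{(\mu,A)}\ge Q_{(0,A)}\ge Q_0$ for all $\mu$ and $A$.

(c) $Q_\theta(u)\ge Q_0(u)+c|\theta|^2$ for $u\in J$.

(d) $Q_{(\mu,0)}(u)^{1/2}\le Q_0(u)^{1/2}+C|\mu|^2$ for small $\mu$, uniformly in $u\in(0,1)$.

*Proof:* The first claim of (a) follows by differentiation. Also $F_\theta'(r)\le Cr^{p/2-1}(1+r)^{-a/2}$, so $d_\theta$ and $\ln(1+d_\theta)$ have uniformly bounded densities. This gives the second claim.

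The first inequality in (b) is Anderson's (1955): under a symmetric unimodal density, translation cannot increase the probability of a symmetric convex set. The second holds because the centred ball has the largest probability among sets of given volume.

For (c), let $B$ be the centred ball of probability $u$, let $R$ be its radius and let $f_R$ be the value of $f$ on its boundary. The ellipsoid $E=\{d_\theta\le R^2\}$ has the same volume as $B$. Hence

$$P(B)-P(E)=\int_{B\triangle E}|f-f_R|\ \ge\ c\operatorname{vol}(B\triangle E)^2,$$

because $\operatorname{vol}\{|f-f_R|\le\varepsilon\}\le C\varepsilon$ for small $\varepsilon$. For small $\theta$, the boundary of $E$ in the unit direction $v$ lies at distance $R+\mu'v+Rv'Av/2+O(|\theta|^2)$. The integral of $|\mu'v+Rv'Av/2|$ over the sphere is a norm in $\theta$. So $\operatorname{vol}(B\triangle E)\ge c|\theta|$ for small $\theta$, and by compactness on all of $\Theta$. Since $F_\theta'$ is bounded, (c) follows.

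For (d), put $\Psi(z,R)=P(|x-zv|\le R)$ for a unit vector $v$ and $|z|\le1$. The gradient of $\ln f$ is bounded. The divergence theorem therefore gives $|\partial_z^2\Psi(z,R)|\le CR^{p-1}f_R$, while the derivative of $\Psi(z,\cdot)$ on $[R,R+1]$ is at least $cR^{p-1}f_R$. As $\Psi$ is even in $z$, we get $\Psi(z,R+Cz^2)\ge\Psi(0,R)$ for small $z$. **Q.E.D.**

The next lemma is what allows arbitrary central weights.

**LEMMA 3.** Let $(t_j,y_j)$, $1\le j\le n$, be independent identically distributed pairs. Suppose that both coordinates are uniform on $(0,1)$ and that $|t_j-y_j|\le\eta\le\gamma/10$. Order each coordinate separately. If $g$ is 1-Lipschitz and $q\ge2$, then

$$\Big\|\sum w_i^c\,\big(g(y_{(i)})-g(t_{(i)})\big)\Big\|_q\le C\Big(\frac{\eta\,\kappa(\bar\eta)}n\Big)^{1/2},\qquad\bar\eta=\max(\eta,n^{-1/2}).$$

*Proof:* Always $|y_{(i)}-t_{(i)}|\le\eta$. Take ranks $k<i<k'$ and condition on $t_{(k)}=v_1$ and $t_{(k')}=v_2$. The *inner* pairs, those with $v_1<t_j<v_2$, then form an independent sample from the law of $(t,y)$ given $v_1<t<v_2$.

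Let $v_1+\eta\le v<v_2-\eta$. Every pair with $t\le v_1$ has $y\le v$, and no pair with $t\ge v_2$ does. Consequently

$$P(y\le v,\ v_1<t<v_2)=v-v_1=P(t\le v,\ v_1<t<v_2).$$

Thus $\#\{j:y_j\le v\}$ and $\#\{j:t_j\le v\}$ are determined by the inner pairs and have the same conditional law. Let $\pi$ be the projection onto $[v_1+\eta,v_2-\eta]$, or onto $(v_1+v_2)/2$ if that interval is empty. We have shown that *$\pi(y_{(i)})$ and $\pi(t_{(i)})$ are functions of $v_1,v_2$ and the inner pairs, and have the same conditional law.*

The projection changes neither variable if $t_{(i)}$ is at least $2\eta$ from both $v_1$ and $v_2$. Suppose that $i-k$ and $k'-i$ are at least $b$, where $b\ge4n\eta$. By Chernoff's bound, the unconditional probability of a change is at most

$$2P(\operatorname{Bin}(n,2\eta)\ge b)\le2e^{-b/6}.\tag{8}$$

We use this construction twice. First we show that, for central $i$,

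$$\|y_{(i)}-t_{(i)}\|_q\le C(\eta/n)^{1/2}.\tag{9}$$

This is trivial if $n\eta\le1$. Otherwise take $b=\lceil4n\eta\rceil$, $k=i-b$ and $k'=i+b$. The variable $t_{(i)}-(v_1+v_2)/2$ is half the difference of two $\operatorname{Beta}(b,n+1-b)$ variables, so its $L^q$ norm is at most $C\sqrt b/n$. The same bound holds with $\pi(t_{(i)})$ in place of $t_{(i)}$, and hence with $\pi(y_{(i)})$. By (8), removing the projections from the difference costs at most $C\eta e^{-b/(6q)}\le C\sqrt b/n$. This proves (9).

Next take $b=\lceil4n\bar\eta\rceil$ and divide the ranks into blocks $I_r=(rb,(r+1)b]$. For a block containing central ranks, use $k=(r-1)b$ and $k'=(r+2)b$, which lie between 1 and $n$. Call the projection $\pi_r$, and put

$$V_r=\sum_{i\in I_r}w_i^c\,\big(g(\pi_r(y_{(i)}))-g(\pi_r(t_{(i)}))\big).$$

Fix a residue of $r$ modulo 3 and condition on all the corresponding $t_{(k)},t_{(k')}$. The groups of inner pairs are disjoint, so these $V_r$ are conditionally independent with mean zero. The Marcinkiewicz–Zygmund inequality, applied conditionally, and Minkowski's inequality give

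$$\Big\|\sum V_r\Big\|_q^2\le C\sum\|V_r\|_q^2\le C\,\frac\eta n\sum_r\Big(\sum_{i\in I_r}w_i\Big)^2\le C\,\frac\eta n\,\kappa(\bar\eta).$$

Here we used (9) and (2). Add the three residues. Removing the projections costs at most $C\eta e^{-b/(6q)}\le C\eta n^{-1/2}$, which is within the asserted bound by (2). **Q.E.D.**

Split the increment of the criterion into its mean and its random part:

$$X(\theta,s)=L(\theta,s)-L(0,s)=D(\theta,s)+Z(\theta,s),\qquad D=EX .$$

**LEMMA 4.** Fix $q>4\dim\Theta$. For $\lambda\ge1$ with $\lambda\delta$ at most the radius of $\Theta$, there is a random variable $Z_\lambda$ with $\|Z_\lambda\|_q\le C\lambda$ such that

$$|Z(\theta,s)-Z(\vartheta,s)|\le Z_\lambda\,\delta^2\Big(\frac{|\theta-\vartheta|}{\lambda\delta}\Big)^{1/4}\quad\text{for }|\theta|,|\vartheta|\le\lambda\delta,\ s\in S .$$

Also $\|\partial_sZ(\theta,s)\|_q\le C\delta^2$ for $|\theta|\le\delta$.

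*Proof:* Let $\varphi$ be $\varphi_s$ or $-\partial_s\varphi_s$. In both cases $\varphi$ is smooth and $0\le(1+r)\varphi'(r)\le C$. Let $Y(\theta)$ be the sum $\sum w_i\varphi(Q_\theta(U_{(i)}(\theta)))$ minus its mean. We claim that

$$\|Y(\theta)-Y(\vartheta)\|_q\le C\delta^2\big((\varepsilon/\delta)^{1/2}+\varepsilon/\delta\big),\qquad\varepsilon=|\theta-\vartheta| .\tag{10}$$

By dividing the segment from $\theta$ to $\vartheta$ into boundedly many pieces, we may assume that $\varepsilon$ is small. By (3), terms of order $\varepsilon n^{-1/2}$ are within the bound (10).

Consider first the extreme weights. The numbers $z_j=\varphi(d_\theta(x_j))$ and $\tilde z_j=\varphi(d_\vartheta(x_j))$ differ by at most $C\varepsilon$. We have

$$\sum w_i^ez_{(i)}=\sum_k(w^e_k-w^e_{k+1})S_k(z),$$

where $S_k$ is the sum of the $k$ smallest values. As a function of $z_j$, $S_k(z)$ is a constant plus $\min(z_j,\zeta)$, where $\zeta$ is the $k$-th smallest of the other values ($\zeta=\infty$ for $k=n$). Hence changing $x_j$ changes $S_k(z)-S_k(\tilde z)$ by at most $C\varepsilon$. By regularity and the bounded differences inequality, the extreme weights contribute at most $C\varepsilon n^{-1/2}$ to (10).

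For the central weights put $g_\theta(u)=\varphi(Q_\theta(u^*))$, where $u^*$ is the projection of $u$ onto $J$. Outside an event of probability at most $Ce^{-cn}$, their part of the uncentred increment equals

$$\sum w_i^c\big(g_\theta(U_{(i)}(\theta))-g_\theta(U_{(i)}(\vartheta))\big)+\sum w_i^c\,(g_\theta-g_\vartheta)(U_{(i)}(\vartheta)).$$

Both the increment and this expression are always at most $C\varepsilon$ in absolute value, so the exceptional event can be ignored. Since $Q_\theta(u)$ is smooth on $\Theta\times J$, the functions $g_\theta$ and $g_\theta-g_\vartheta$ have Lipschitz constants $C$ and $C\varepsilon$. The first sum has mean zero and obeys (10), by Lemma 2(a), Lemma 3, (2) and (3). After centring, the second has norm at most $C\varepsilon n^{-1/2}$, because $\|U_{(i)}-i/n\|_q\le Cn^{-1/2}$. This proves (10).

For $v,\tilde v$ in the unit ball, (10) gives

$$\|Y(\lambda\delta v)-Y(\lambda\delta\tilde v)\|_q\le C\lambda\delta^2|v-\tilde v|^{1/2}.$$

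Since $q>4\dim\Theta$, Kolmogorov's continuity theorem bounds the $L^q$ norm of the Hölder constant of order $1/4$ by $C\lambda\delta^2$. Uniformity in $s$ follows by writing $Z(\theta,s)$ as $Z(\theta,s_0)$ plus the integral of $\partial_sZ$, and using both choices of $\varphi$. The last assertion is a case of (10). **Q.E.D.**

*Proof (of the theorem):*

*Step 1: localization.* Choose $0<u_0<\gamma$ with $(1-Ku_0)a>p$, and put $r_\theta=Q_\theta(u_0/2)$. The uniform law of large numbers for ellipsoids shows that, with probability tending to one, no ellipsoid $\{d_\theta\le r_\theta\}$ contains more than $u_0n$ observations. Then, for all $\theta$ and $s$,

$$L(\theta,s)\ge\Big[(1-Ku_0)\frac a2\ln\Big(1+\frac{r_\theta}{\nu s}\Big)+\frac p2\ln\frac s{r_\theta}\Big]+\frac p2\ln r_\theta .$$

The bracket is a continuous function of $s/r_\theta$ which tends to infinity at both ends of $(0,\infty)$. Further, $r_\theta\ge r_0$, and $r_\theta\to\infty$ as $|\theta|\to\infty$. Indeed, an ellipsoid of fixed volume that becomes very thin or very remote has small probability.

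On the other hand, regularity and the law of large numbers give $L(0,1)\le C$ with probability tending to one. With probability tending to one, therefore, minimizers exist and all lie in a fixed set $\Theta\times S$. We use this set from now on.

*Step 2: the upper bound.* The law of $U_{(i)}(\theta)$ does not depend on $\theta$. Hence (7) and Lemma 2(b),(c) give

$$D((\mu,A),s)\ge D((0,A),s),\qquad D(\theta,s)\ge c|\theta|^2 .\tag{11}$$

Let $Z^*$ be the sum of $\lambda^{-3/2}Z_\lambda$ over the admissible powers of 2 and the largest admissible $\lambda$. Then $\|Z^*\|_q\le C$. With $z=|\theta|/\delta$ we have

$$X(\theta,s)\ge\delta^2\big(cz^2-CZ^*(1+z)^{3/2}\big).$$

Since $X(\hat\theta,\hat s)\le0$, it follows that $|\hat\theta|\le C\delta(1+Z^*)^2=O_P(\delta)$.

The same inequality gives $X\ge-C\delta^2(1+Z^*)^4$. Therefore

$$\Gamma=-\min\{X((0,A),s):(0,A)\in\Theta,\ s\in S\}$$

satisfies $\Gamma\ge0$ and $E\Gamma\le C\delta^2$. This is the largest gain available without moving the centre. We shall show that moving the centre gains more, with probability bounded away from zero.

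*Step 3: the scale.* Let $s_n$ minimize $EL(0,s)$ over $S$. As a function of $\ln s$, this expectation has second derivative at least $c$.

The variance of $L(0,s)$ is $O(1/n)$. For the extreme part this follows from the Efron–Stein inequality, since that part is $(K/n)$-Lipschitz in each $\varphi_s(|x_j|^2)$, and these variables have all moments. For the central part it follows by projecting onto $J$, as in Lemma 4.

Finally, $L(0,\cdot)$ has a nonrandom Lipschitz constant, and $\sup_s|X(\hat\theta,s)|\le C|\hat\theta|$. Thus $L(\hat\theta,\cdot)-EL(0,\cdot)$ tends to zero uniformly on $S$ in probability, and $\hat s-s_n\to0$ in probability.

Fix a unit vector $v$, and put $\theta^*=(\delta v,0)$ and $X^*=X(\theta^*,s_n)$. By Lemma 2(b),(d), both $D(\theta^*,s)$ and $\partial_sD(\theta^*,s)$ are $O(\delta^2)$. Together with Lemma 4, this gives $\|X^*\|_4\le C\delta^2$ and

$$|X(\theta^*,\hat s)-X^*|\le|\hat s-s_n|^{1/2}\Big(\int_S|\partial_sX(\theta^*,s)|^2ds\Big)^{1/2}=o_P(\delta^2).\tag{12}$$

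*Step 4: a change of measure.* For constants $b,M\ge1$, to be chosen in this order, put

$$H(u)=\frac M{n\delta^2}\sum_jw_j^c\,\mathbf 1\{|u-j/n|\le b\delta\},\qquad H_i=\frac M{n\delta^2}\sum_{|j-i|\le n\delta}w_j^c .$$

By (2) and (3),

$$\int H^2\le\frac{2bM^2\kappa(2b\delta)}{n^2\delta^3}\le\frac{20b^2M^2}n,\qquad \sup H\le\frac{M\kappa(2b\delta)^{1/2}}{n\delta^2}\to0 .$$

So $H\le1/2$ for large $n$, and

$$\tilde f(x)=f(x)\big(1+H(F_0(|x|^2))\operatorname{sign}(v'x)\big)$$

is a density. Its likelihood ratio $\Lambda$ for $n$ observations satisfies $E\Lambda^2\le e^{20b^2M^2}$.

Neither $\Gamma$ nor $L(0,s_n)$ changes when any $x_j$ is replaced by $-x_j$, and the average of $\Lambda$ over these sign changes is 1. Both variables therefore have the same mean under $\tilde f$ as under $f$.

Let $\tilde F$ and $\tilde Q$ be the distribution and quantile functions of $d_{\theta^*}$ under $\tilde f$. Let $B_\pm$ be the balls of radius $R$ about $\pm\delta v$. Their intersection is symmetric, and $v'x>0$ on $B_+\setminus B_-$. Hence

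$$\tilde F(R^2)-F_{\theta^*}(R^2)=\int_{B_+\setminus B_-}H(F_0(|x|^2))f(x)\,dx\ge0 .\tag{13}$$

In particular $\tilde Q\le Q_{\theta^*}$ everywhere.

Now let $i$ be central, $|u-i/n|\le4\delta$ and $R^2=Q_{\theta^*}(u)$. The set $B_+\setminus B_-$ has probability at least $c\delta$. On it, $|x|$ is within $2\delta$ of $Q_0(u)^{1/2}$, so $|F_0(|x|^2)-i/n|\le C_1\delta$ for a constant $C_1$. Choose $b=C_1+1$. Then the integral in (13) is at least $c\delta H_i$. Since $\tilde F$ has a bounded density,

$$\tilde Q(u)\le Q_{\theta^*}(u)-c\,\delta H_i .$$

By Chebyshev's inequality and (3), a uniform order statistic satisfies $|U_{(i)}-i/n|\le4\delta$ with probability at least $1/2$. Writing the criterion in the form (7) under each of the two laws, we obtain

$$E\Lambda X^*\le EX^*-c\,\delta\sum_iw_i^cH_i=EX^*-\frac{cM}{n\delta}\,\kappa^c(\delta),$$

where $\kappa^c$ is formed from $w^c$ as $\kappa$ is from $w$. Applying (2) to the normalized central weights gives $\kappa^c(\delta)\ge\delta/20$, while $\kappa(\delta)-\kappa^c(\delta)\le6K\delta$. So $\kappa^c(\delta)\ge c\kappa(\delta)=cn\delta^3$, and

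$$E\Lambda(X^*+\Gamma)\le(C-cM)\delta^2,$$

with $c$ and $C$ independent of $M$. Fix $M$ so that $C-cM\le-2$. Let $\mathcal G$ be the event $X^*+\Gamma<-\delta^2$. Since $\Gamma\ge0$, Hölder's inequality gives

$$\delta^2\le E\big(\Lambda|X^*|\mathbf 1_{\mathcal G}\big)\le\|\Lambda\|_2\|X^*\|_4\,P(\mathcal G)^{1/4}.$$

Thus $P(\mathcal G)\ge c_1>0$ under the original law.

*Step 5: the lower bound.* On $\mathcal G$, outside an event of vanishing probability, (12) gives

$$X(\hat\theta,\hat s)\le X(\theta^*,\hat s)<-\Gamma-\delta^2/2\le X((0,\hat A),\hat s)-\delta^2/2 .$$

By (11) this forces $|Z(\hat\theta,\hat s)-Z((0,\hat A),\hat s)|>\delta^2/2$.

Choose a constant $\lambda$ with $P(|\hat\theta|>\lambda\delta)\le c_1/4$ for large $n$, and then $t>0$ with $P(Z_\lambda(t/\lambda)^{1/4}>1/2)\le c_1/4$. Outside these two events, Lemma 4 shows that the preceding inequality requires $|\hat\mu|>t\delta$. Hence $P(|\hat\mu|>t\delta)\ge c_1/4$ for large $n$. **Q.E.D.**

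## 4 The Limits of the Trimmed and Weighted Estimators

### 4.1 The LME and LTE estimators

For LME($k$) with $k>p$, Theorem 1 gives $m^*=\min(k-p,\ n-k+1)$, whatever the value of $\nu$. The best $k$ gives $m^*=\lfloor(n-p+1)/2\rfloor$, which is the upper bound of Davies (1987) for affine equivariant estimators of scatter. The trimmed estimator behaves differently.

**COROLLARY 1.** Let $f$ satisfy (1), let $n\ge a$ and let the sample be in general position. Put

$$B_k=\min\{k\nu/a-1,\ \ n-k+k/a\}.$$

For every $k$, the estimator LTE($k$) has

$$m^*\le B_k+1\le\frac{\nu\,(n+1)}{2\nu+p-1}.$$

If $k\ge a$, then also $m^*\ge B_k$.

*Proof:* Condition (A) reads $m<k\nu/a-1$, and (B) reads $m<n-k+k/a$. One of them is strictly reversed at $m=\lfloor B_k\rfloor+1\le n-p$.

In (C) the smallest sum occurs at $l=m$. This gives $m<k(\nu+j)/a-j-1$, which follows from (A) when $k\ge a$.

Finally, average the two terms of $B_k$ with weights proportional to $a-1$ and $\nu$. This eliminates $k$ and yields the stated upper bound. **Q.E.D.**

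If $k/n\to\alpha\in(0,1]$, the breakdown point therefore tends to

$$\min\Big\{\frac{\alpha\nu}{\nu+p},\ \ 1-\alpha+\frac\alpha{\nu+p}\Big\}.$$

For $\nu\ge1$ its maximum is $\nu/(2\nu+p-1)$, attained at $\alpha=(\nu+p)/(2\nu+p-1)$. For $\nu\le1$, which includes the Cauchy model, the best choice is not to trim at all. With $\nu=3$ and $p=10$, for example, trimming one half of the sample gives $3/26$, and the best trimming gives $1/5$.

Since the model is $(p+1)$-full, fullness alone does not imply the bound $(n-k)/n$ for LTE($k$). The positivity assumption of Vandev (1993), which can be dropped in the Gaussian model, is essential here.

### 4.2 Arbitrary weights

By Theorem 1, any WLE($w$) that resists $m<(n-p)/2$ outliers at a sample in general position satisfies (A) and (B) with weak inequalities. Subtracting them gives

$$w[m+2,\ n-m]\ge\frac{p-1}{\nu+p}.\tag{14}$$

As $m/n$ approaches $1/2$, a fixed share of the weight is thus confined to a shrinking band of ranks around the median. Theorem 2 turns this into a bound on the rate.

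**COROLLARY 2.** Consider the Student model. Let $m=m_n\ge0$ be integers with $N=n-2m-p\ge1$, and put

$$e_n=\min\{n^{-1/3},\,N^{-1/2}\}.$$

(a) Suppose that the weights are regular and that, for each large $n$, WLE($w$) resists $m$ outliers at some sample in general position. Then $P(|\hat\mu|\ge c\,e_n)\ge c$ for some $c>0$ and all large $n$.

(b) Equal weights on the ranks $m+p+1,\dots,n-m$ are regular. The resulting estimator resists $m$ outliers at every sample in general position and satisfies $|\hat\theta|=O_P(e_n)$.

*Proof:* The band in (14) has at most $pN$ ranks, so $\kappa(pN/n)\ge((p-1)/a)^2$. By (2) and (3),

$$n\delta_n^3=\kappa(\delta_n)\ge c\min(1,\ n\delta_n/N).$$

Hence $\delta_n\ge ce_n$, and (a) follows from Theorem 2.

For the weights in (b), the sums in (A) and (C) equal 1 and the sum in (B) equals 0. Take $\gamma=1/4$. If $m\ge n/4$, then $w^e=0$. Otherwise $N\ge n/3$ for large $n$, and $w^e$ has total variation $O(1/n)$. So the weights are regular. Moreover,

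$$n\delta_n^3=\kappa(\delta_n)\le\min(1,\ 3n\delta_n/N),$$

which gives $\delta_n\le\sqrt3\,e_n$. Theorem 2 completes the proof. **Q.E.D.**

In the Student model, then, regular weights with the maximal breakdown point give exactly the rate $n^{1/3}$ of the MVE. If the breakdown point merely tends to $1/2$, we may take $N=o(n)$, and $\hat\mu$ is still not $n^{1/2}$-consistent. The limitation belongs to the weighting of ordered log densities, since S-estimators attain both properties in this model (Davies, 1987).
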